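# Performance bounds for all placements of a fixed fraction of actuators in unstable Erdős–Rényi networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an unstable network, a poor choice of actuated nodes can make the optimal feedback cost very large or infinite. We show that in a standard random model the choice has asymptotically no effect on the average cost. Let $\Gamma$ be the adjacency matrix of a directed or undirected Erdős–Rényi graph with $n$ nodes and mean degree $d$, where $(1+\varepsilon)\log n\le d=o(n)$. The dynamics matrix is $aI+b\Gamma/\sqrt d$ with $a$ and $b\ne0$ fixed, and the cost matrices are identities. For every fixed $\alpha\in(0,1)$, with high probability all sets of $\lceil\alpha n\rceil$ nodes stabilize the network and have the same average linear quadratic cost up to a factor $1+o(1)$. When a positive fraction of the modes is unstable, the limiting cost per node is $e^{\Theta(1/\alpha)}$ as $\alpha\to0$. For $|a|\ge1$ the degree threshold $\log n$ is sharp. The proof rests on a unique continuation inequality for sparse random graphs.

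## I. Introduction

Much of the theory of network control concerns where actuators should be placed. Placement has been studied through rank conditions [2], through the controllability Gramian [3], [4], and through optimal control and estimation costs [5], [6]. For the last of these, no constant-factor approximation can be found in polynomial time unless P = NP [7]. A recent survey reports that greedy selection for the steady-state cost remains a heuristic [8]. It is therefore useful to know on which networks the choice matters.

Summers and Ruths [1] bounded two extreme cases. For unstable networks, they showed that even the best placement has a cost exponential in the number of unstable modes per actuator. For stable networks, following [6], they bounded the ratio between the worst and the best placement. Their experiments on marginally stable Erdős–Rényi graphs also led them to suggest that placements become equivalent as connectivity grows. Their analysis leaves open the *worst* placement in an *unstable* network. The stable bound compares each placement with having no actuators, and in the unstable case that comparison is infinite.

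Earlier results on random networks do not settle this case. O'Rourke and Touri [9] prove that dense random systems are controllable, without a bound on cost. Preciado and Rahimian [10] compute spectral moments of the Gramian. The closest result is the no-gaps delocalization theorem of Rudelson and Vershynin [11]. For a fixed edge probability, it says that every eigenvector has substantial mass on every set containing a fixed fraction of the nodes. We need such a statement for sparse graphs, and for trajectories as well as eigenvectors.

We work with Erdős–Rényi graphs of mean degree $(1+\varepsilon)\log n\le d=o(n)$, dynamics $aI+b\Gamma/\sqrt d$ with $b\ne0$, identity cost matrices, and a fixed fraction $\alpha$ of actuated nodes. The experiments in [1] divide $\Gamma$ by its largest eigenvalue. Dividing by $\sqrt d$ instead allows a positive fraction of the modes, or all of them, to be unstable.

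There are three contributions. First, we bound every eigenvalue of the optimal cost matrix $P_S$, simultaneously for all placements $S$. Second, we prove the main result: for a finite constant $J(\alpha)$,

$$\max_{|S|=\lceil\alpha n\rceil}\Big|\frac1n\operatorname{tr}P_S-J(\alpha)\Big|\longrightarrow0\quad\text{in probability}.$$

Thus an adversary who sees the graph and then places the actuators does asymptotically as well as an optimal designer. Third, we examine sharpness. With a positive fraction of unstable modes, $J(\alpha)=e^{\Theta(1/\alpha)}$. For $|a|\ge1$ the main result fails below the connectivity threshold. On unstable undirected networks of polylogarithmic degree, it also fails if the average over initial states is replaced by the worst initial state.

Section II describes the model and collects standard tools. Section III proves the bounds, Section IV treats sharpness, and Section V concludes.

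**Notation.** Eigenvalues of a symmetric matrix are ordered $\lambda_1\ge\lambda_2\ge\cdots$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_S$ is the indicator vector of $S$. "With high probability" (w.h.p.) means with probability tending to one, and $n$ is always taken large. Positive constants $c,C$ may change between lines. They depend only on fixed parameters, never on $n$, $d$ or $S$.

## II. Preliminaries

### A. Optimal feedback control

For $S\subset\{1,\dots,n\}$, let $B_S$ have columns $e_i$, $i\in S$, and put $D=B_SB_S^\top$. The dynamics and optimal cost are

$$x_{t+1}=Ax_t+B_Su_t,\qquad x_0^\top P_Sx_0=\min_u\sum_{t\ge0}\big(\|x_t\|^2+\|u_t\|^2\big).$$

If $(A,B_S)$ is stabilizable, then

$$P_S=I+A^\top(P_S^{-1}+D)^{-1}A.\tag{1}$$

Otherwise we assign infinite cost to $S$. The cost matrix for horizon $\tau$ and identity terminal weight satisfies $P^{(\tau)}\preceq P_S$ and is given by

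$$P^{(0)}=I,\qquad P^{(t+1)}=I+A^\top\big((P^{(t)})^{-1}+D\big)^{-1}A.\tag{2}$$

**Actuator selection.** We use the two metrics of [1]. The average cost $\operatorname{tr}P_S$ corresponds to initial states with identity covariance. It is also the steady-state cost under unit white noise. The worst-case cost is $\lambda_1(P_S)$.

### B. Random networks

Let $p=d/n$. The matrix $\Gamma$ has zero diagonal and Bernoulli($p$) entries elsewhere. These are independent in the directed model, and independent up to symmetry in the undirected model. Statements apply to both models unless one is named. In both, $\Gamma^\top$ has the same law as $\Gamma$.

Fix $a\in\mathbf R$, $b\ne0$, $\alpha\in(0,1)$ and $\varepsilon>0$. The standing assumptions are

$$A=aI+\frac b{\sqrt d}\Gamma,\qquad(1+\varepsilon)\log n\le d=o(n),\qquad|S|=s:=\lceil\alpha n\rceil.\tag{3}$$

"Every $S$" always means every set of size $s$. Define

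$$H=\frac{\Gamma-p\mathbf 1\mathbf 1^\top}{\sqrt d},\qquad\text{so that}\qquad A=aI+bH+\frac{b\sqrt d}{n}\mathbf 1\mathbf 1^\top.$$

**Lemma 1.** *There are an absolute constant $\kappa\ge3$ and $c_\varepsilon>0$ such that w.h.p. $\|H\|\le\kappa$ and all row and column sums of $\Gamma$ lie in $[c_\varepsilon d,4d]$.*

*Proof.* The sums are controlled by Chernoff's inequality and a union bound. By [15, Theorem 5.2], an undirected graph with independent edges of probability at most $d/n$, where $d\ge c\log n$, satisfies $\|\Gamma-\mathbf E\Gamma\|\le C\sqrt d$ w.h.p. For the directed model, apply this to the bipartite graph with biadjacency matrix $\Gamma$. ∎

Let $\bar H$ be the nearest matrix to $H$, in Frobenius norm, among those of operator norm at most $\kappa$. This projection onto a convex set is 1-Lipschitz, and $\bar H=H$ w.h.p.

Let $G$ be the Gaussian counterpart of $H$, with off-diagonal variance $1/n$. It is a GOE matrix in the undirected model and has i.i.d. entries in the directed model.

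**Lemma 2.** *For every polynomial $q$ in noncommuting variables, $\mathbf E\,n^{-1}\operatorname{tr}q(H,H^\top,D)$ converges. The limit depends only on $q$, $\alpha$ and the model. It is unchanged if $H$ is replaced by $\bar H$, $G$ or $\bar G$.*

*Proof.* This is Wigner's moment method. The diagonal part $-(p/\sqrt d)I$ is negligible. Off the diagonal, the entries are centered, have variance $(1+o(1))/n$, and have higher absolute moments $o(1/n)$.

Expand the trace over closed walks. A walk using $m$ independent entries contributes only if each appears at least twice, and it visits at most $m+1$ nodes. Hence only walks with $m+1$ nodes and each entry used exactly twice survive. Their total converges and is the same for $G$.

By Hölder's inequality, the normalized traces also have bounded second moments. Changing the matrix to its projection, on an event of vanishing probability, therefore leaves the limit unchanged. ∎

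The limit of $G$ is a semicircular element in the undirected model and a circular element in the directed model [16]. A nonconstant self-adjoint polynomial in free semicircular elements has a law without atoms [17]. Consequently, for each $\zeta\in\mathbf C$, the expected singular value distribution of $H-\zeta I$ converges to a law with no atom at zero.

The next estimate is strong enough for a union bound over all $S$.

**Lemma 3.** *Suppose that $|f|\le L$ and $|f(\Gamma)-f(\Gamma')|\le L\|\Gamma-\Gamma'\|_F/\sqrt{nd}$. For each $t>0$ there is $c=c(L,t)>0$ such that $\mathbf P(|f-\mathbf Ef|>t)\le e^{-cnd}$.*

*Proof.* Identify graphs with their edge sets. Let $m$ be the expected number of edges, so that $nd/4\le m\le nd$. Fix $\theta\in(0,1)$. Let $\mathcal A$ consist of the graphs with at most $(1+\theta)m$ edges on which $f$ is at most its median. Then $\mathbf P(\mathcal A)\ge1/4$.

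Talagrand's convex distance inequality [18] states the following. Outside an event of probability $e^{-u^2/4}/\mathbf P(\mathcal A)$, for every nonnegative unit vector of edge weights, some $\Gamma'\in\mathcal A$ differs from $\Gamma$ on edges of total weight at most $u$.

Take $u=\theta\sqrt m$ and equal weights on the edges of $\Gamma$. By Chernoff's inequality we may also assume $\big||\Gamma|-m\big|\le\theta m$. Then $|\Gamma\setminus\Gamma'|\le2\theta m$ and $|\Gamma'\setminus\Gamma|\le4\theta m$. So, outside an event of probability $e^{-cnd}$, $f$ exceeds its median by at most $L\sqrt{12\theta}$.

Apply the same argument to $-f$ and take $\theta$ small. Since $f$ is bounded, its mean is close to its median. ∎

## III. Bounds on the performance of every actuator subset

We first show that a trajectory of the dual system cannot hide from any set $S$. We then convert this into a bound on $P_S$, and finally prove that $\operatorname{tr}P_S$ is asymptotically independent of $S$.

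### A. A unique continuation bound

An *array* $X=(X_w)_{w\le n}$ has entries in a complex Hilbert space, and $\|X\|^2=\sum_w\|X_w\|^2$. Matrices act on the index $w$. The array $X_U$ agrees with $X$ on $U$ and is zero elsewhere. For real $k\ge0$, let

$$\Phi_k(X)=\min_{|U|\le k}\|X_{U^c}\|.$$

This is the distance from $X$ to the arrays with at most $k$ nonzero entries.

Concentrated arrays are handled with rows that meet a given set exactly once. This device is familiar from sparse random matrices [12] and from zero forcing [13]. Given $U$, call a row $w\notin U$ of $\Gamma$ *free* if it has no ones in the columns $U$. Call it *private to* $v\in U$ if its only one in those columns is in column $v$.

**Lemma 4.** *For each $K\ge1$ there is $c_K>0$ such that the following holds w.h.p. Every $U$ with $|U|\le Kn/d$ has at least $c_Kn$ free rows, and all but at most $|U|/\sqrt d$ of its members have at least $c_Kd$ private rows.*

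*Proof.* Write $u=|U|\ge1$ and take $c_K=\min(e^{-2K}/4,c_\varepsilon/2)$. The number of free rows is binomial with mean at least $e^{-2K}n/2$. There are $e^{o(n)}$ sets $U$, so Chernoff's inequality gives the first claim.

Suppose $u\ge n/d^4$. Fix a subset of $U$ of size $m=\lfloor u/\sqrt d\rfloor+1$. The total number of rows private to its members is binomial with mean

$$(n-u)mp(1-p)^{u-1}\ge e^{-2K}md/2.$$

It is below $c_Kmd$ with probability at most $e^{-cu\sqrt d}$. There are at most $(2en/u)^u\le(2ed^4)^u$ choices of $U$ and the subset. Summing over $u$ proves the second claim in this range.

For $u<n/d^4$, we use that w.h.p. every set of $t\le3n/d^3$ nodes spans at most $7t/4$ edges. Indeed, the probability that this fails is at most

$$\sum_t\big[(en/t)(etp)^{7/4}\big]^t\le\sum_{t\ge1}(C/\sqrt d)^t=o(1).$$

Let $R$ consist of $U$ and all rows with at least two ones in the columns $U$. By Lemma 1, $|R|\le3n/d^3$. Hence $2(|R|-u)\le7|R|/4$, which gives $|R|\le8u$. The block of $\Gamma$ with rows $R$ and columns $U$ thus contains at most $28u$ ones.

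Every other one in these columns lies in a private row, and each column has at least $c_\varepsilon d$ ones. So at most $56u/(c_\varepsilon d)\le u/\sqrt d$ members of $U$ have fewer than $c_\varepsilon d/2$ private rows. ∎

**Lemma 5.** *For each $K\ge1$ there is $C_K\ge1$ such that the following holds w.h.p. Let $|U|\le Kn/d$ and $|Z|\le5n/\sqrt d$. If $(HX)_w=Y_w+g$ for all $w\notin Z$, with $g$ independent of $w$, then*

$$\Phi_\ell(X)\le C_K\big(\|X_{U^c}\|+\|Y_{(U\cup Z)^c}\|\big),\qquad\ell=\frac{|U|}{\sqrt d}+\frac{C_K|Z|}d.$$

*Proof.* Put $F=(Y-HX_{U^c})_{(U\cup Z)^c}$. Since $H-\Gamma/\sqrt d$ has identical rows, there is $g'$ such that

$$(\Gamma X_U)_w/\sqrt d=F_w+g'\qquad(w\notin U\cup Z).$$

The left side vanishes on free rows, and at least $c_Kn/2$ of those lie outside $Z$. Thus $n\|g'\|^2\le2\|F\|^2/c_K$.

Let $U'$ be the set of members of $U$ with fewer than $c_Kd/2$ private rows outside $Z$. Different members have disjoint sets of private rows, so $|U'|\le|U|/\sqrt d+2|Z|/(c_Kd)$. On a row private to $v$ the left side equals $X_v/\sqrt d$. Therefore

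$$\frac{c_K}2\|X_{U\setminus U'}\|^2\le2\|F\|^2+2n\|g'\|^2\le\Big(2+\frac4{c_K}\Big)\|F\|^2.$$

The bound $\|H\|\le\kappa$ completes the proof. ∎

Arrays that are not concentrated are excluded by a net argument, in the spirit of [11]. The next lemma keeps the net small. Write $H^S$ for the principal submatrix of $H$ on $S^c$.

**Lemma 6.** *For all $\gamma,\rho>0$ there is $\delta_1>0$ such that w.h.p., for every $S$ and every $|\zeta|\le\rho$, at most $\gamma n$ singular values of $H^S-\zeta I$ lie in $[0,\delta_1]$.*

*Proof.* For fixed $S$, the matrix $H^S$ is $\sqrt{1-s/n}$ times a matrix of the same kind as $H$. Fix $\zeta$. Let $\psi$ be the piecewise linear function equal to one on $[0,2\delta_\zeta]$ and to zero beyond $3\delta_\zeta$. Put

$$f_S=\frac1n\sum_i\psi\big(\sigma_i(H^S-\zeta I)\big).$$

The limiting singular value law has no atom at zero, so $\mathbf Ef_S\le\gamma/2$ if $\delta_\zeta$ is small.

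By the Hoffman–Wielandt inequality for singular values, Lemma 3 applies to $f_S$. There are at most $2^n$ sets and $d\to\infty$, so w.h.p. $f_S\le\gamma$ for every $S$. Finally, cover the disc by finitely many discs with centers $\zeta$ and radii $\delta_\zeta$, and let $\delta_1$ be the smallest radius. ∎

**Lemma 7.** *Let $k=\lfloor nd^{-5/4}\rfloor$. For all $\eta\in(0,1)$ and $\rho>0$ there is $\delta\in(0,1)$ such that the following holds w.h.p. For every $S$, every $|Z|\le5n/\sqrt d$, every $|\zeta|\le\rho$, and all $X$ and $g$,*

$$\Phi_{2k}(X)^2\le2\eta^2\|X\|^2+\frac2{\delta^2}\Big(\|X_S\|^2+\|(HX-\zeta X-\mathbf 1g)_{Z^c}\|^2\Big).\tag{4}$$

*Proof.* First consider a unit vector $x\in\mathbf C^n$ with

$$\|x_S\|\le\delta,\qquad\|(Hx-\zeta x-\mathbf 1g)_{Z^c}\|\le\delta.\tag{5}$$

Constants are chosen in the following order.

- $K$ is large, depending only on $\alpha$.
- $\eta_1=\eta/(C_K(2+\rho))$.
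- $t\le\eta_1/6$ is small.
- $\gamma$ satisfies $(3/t)^{4\gamma}\le2$, and $\delta_1$ is given by Lemma 6.
- $\delta=t\min\{1,\delta_1/(\kappa+2)\}$.

*Step 1: w.h.p., (5) implies $\Phi_{K/p}(x)\le\eta_1$.* Suppose that $\Phi_{K/p}(x)>\eta_1$. By (5), $\sqrt n|g|\le2(\kappa+\rho+1)$. From fixed nets of bounded size, choose $\zeta_0$ in the disc and $g_0$ such that $|\zeta-\zeta_0|\le\delta$ and $\sqrt n|g-g_0|\le t$.

In $\mathbf C^{S^c}$, let $Q$ project orthogonally onto the complement of the span of $\mathbf 1$ and the vectors $e_w$, $w\in Z\setminus S$. Let $\mathcal E$ be spanned by the right singular vectors of $Q(H^S-\zeta_0I)$ with singular value at most $\delta_1$. Lemma 6 and interlacing give

$$\dim\mathcal E\le\gamma n+|Z|+1\le2\gamma n.$$

So the unit ball of $\mathcal E$ has a $t$-net of at most $2^n$ points. The net depends only on $S$, $Z$, $\zeta_0$ and $H^S$.

By (5), $\|Q(H^S-\zeta_0I)x_{S^c}\|\le(\kappa+2)\delta$, so $x_{S^c}$ is within $t$ of $\mathcal E$. Some net point $y$, extended by zero on $S$, therefore satisfies $\|x-y\|\le3t$. With $C_0=2+\rho+3\kappa$, we get

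$$\Phi_{K/p}(y)\ge\eta_1/2,\qquad\|(Hy-\mathbf 1g_0)_{S\setminus Z}\|\le C_0t.$$

Set $\lambda=2C_0t/\sqrt\alpha$. Since $|Z|=o(n)$, at least $\alpha n/2$ rows $w\in S$ satisfy

$$|(Hy)_w-g_0|\le\lambda/\sqrt n.\tag{6}$$

We bound the probability of this outcome. Condition on $H^S$ and fix a net point with $\Phi_{K/p}(y)\ge\eta_1/2$. In both models, the entries $\Gamma_{wj}$ with $w\in S$ and $j\notin S$ remain independent. The real or the imaginary part $y'$ of $y$ satisfies $\Phi_{K/(2p)}(y')^2\ge\eta_1^2/8$. Event (6) confines $\sum_j\Gamma_{wj}y'_j$ to a fixed interval of length $r=2\lambda\sqrt p$.

Write $\mathcal Q(\xi,r)=\sup_x\mathbf P(x\le\xi\le x+r)$. The Kolmogorov–Rogozin inequality [19] states that, for independent $\xi_j$ and $0<r_j\le r$,

$$\mathcal Q\Big(\sum_j\xi_j,r\Big)\le C_{\rm KR}\,r\Big(\sum_jr_j^2\big(1-\mathcal Q(\xi_j,r_j)\big)\Big)^{-1/2},$$

where $C_{\rm KR}$ is absolute. Apply it to the nonzero terms, with $r_j=\min(r,|y_j'|/2)$. Then (6) has probability at most $C_{\rm KR}\Sigma^{-1/2}$, where

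$$\Sigma=p\sum_j\min\Big(1,\frac{|y'_j|^2}{16\lambda^2p}\Big).$$

If more than $K/(2p)$ of the minima equal one, then $\Sigma\ge K/2$. Otherwise $\Sigma\ge\eta_1^2/(128\lambda^2)$, which is at least $K/2$ when $t$ is small.

Hence the probability that $\alpha n/2$ rows satisfy (6) is at most $2^n(C_{\rm KR}\sqrt{2/K})^{\alpha n/2}$. We choose $K$ to make this at most $16^{-n}$. There are $O(8^n)$ choices of $S,Z,\zeta_0,g_0,y$, which proves Step 1.

*Step 2: (5) implies $\Phi_k(x)\le\eta$.* Apply Lemma 5, with $U$ attaining $\Phi_{K/p}(x)$ and $Y=Hx-\mathbf 1g$. Here $\|Y_{(U\cup Z)^c}\|\le\rho\eta_1+\delta$, and $\ell=O(nd^{-3/2})$ is at most $nd^{-5/4}$. This proves the claim. By homogeneity, every $x\in\mathbf C^n$ and $g\in\mathbf C$ satisfy

$$\Phi_k(x)^2\le\eta^2\|x\|^2+\delta^{-2}\Big(\|x_S\|^2+\|(Hx-\zeta x-\mathbf 1g)_{Z^c}\|^2\Big).\tag{7}$$

*Step 3: arrays.* Let $\varphi$ be a standard complex Gaussian linear functional on the span of $g$ and the entries of $X$. Apply (7) to $x_w=\varphi(X_w)$ and $\varphi(g)$, and take expectations. It remains to show that $\mathbf E\,\Phi_k(x)^2\ge\Phi_{2k}(X)^2/2$.

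This is clear if $k=0$. Otherwise let $\theta$ be the $2k$-th largest of the norms $\|X_w\|$. A standard complex Gaussian $\xi$ has $\mathbf E\min(|\xi|^2,1)\ge1/2$. Therefore

$$\mathbf E\,\Phi_k(x)^2\ge\sum_w\mathbf E\min(|x_w|^2,\theta^2)-k\theta^2\ge\tfrac12\big(2k\theta^2+\Phi_{2k}(X)^2\big)-k\theta^2.$$

The right side equals $\Phi_{2k}(X)^2/2$. ∎

The term $2\eta^2\|X\|^2$ in (4) still allows $X$ to hide on a few nodes. It can be removed when the equation holds with a small relative error at each node. Put

$$k_j=nd^{-(j+3)/2},\qquad j=0,1,2,\dots$$

**Proposition 1.** *Assume (3). For each $\rho>0$ there are $\omega,C>0$ such that the following holds w.h.p. Let $\mu$ be a probability measure on $\{z\in\mathbf C:|z|\le\rho\}$. Let $X$ have entries in $L^2(\mu)$, and suppose that for some $g\in L^2(\mu)$ and all $w$,*

$$(HX)_w=zX_w+R_w+g,\qquad\|R_w\|\le\omega\|X_w\|.\tag{8}$$

*Then $\Phi_{k_j}(X)\le C^{j+1}\|X_S\|$ for every $S$ and every $j\ge0$.*

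*Proof.* Let $\Lambda=C_1(\rho+2)$, where $C_1$ is the constant of Lemma 5 for $K=1$. Take $\eta=1/(4\Lambda)$, take $\delta$ from Lemma 7, and set $\omega=\delta/(8\Lambda)$. Lemma 5 with $Z=\emptyset$ and $Y=zX+R$ gives

$$\Phi_{\ell/\sqrt d}(X)\le\Lambda\,\Phi_\ell(X)\qquad(\ell\le n/d).\tag{9}$$

It therefore suffices to treat $j=0$.

Let $U$ attain $\Phi_{k_0}(X)$ and put $X'=X_{U^c}$. Let $Z$ consist of $U$ and all rows with a one in the columns $U$. Then $|Z|\le(4d+1)k_0\le5n/\sqrt d$. For $w\notin Z$,

$$(HX')_w=zX'_w+R_w+g',$$

with $g'$ independent of $w$. Moreover $\|R_{Z^c}\|\le\omega\|X'\|$.

Partition the disc into a bounded number $m$ of cells of diameter at most $\omega$. Apply (4) to the restrictions of $X'$ and $g'$ to each cell, with $\zeta$ a point of that cell. The squared residuals sum to at most $4\omega^2\|X'\|^2$. Adding the inequalities gives

$$\Phi_{2mk}(X')^2\le\Big(2\eta^2+\frac{8\omega^2}{\delta^2}\Big)\|X'\|^2+\frac2{\delta^2}\|X_S\|^2.$$

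Since $k_0+2mk\le n/d$, the left side is at least $\Phi_{n/d}(X)^2$. By (9), this is at least $\Lambda^{-2}\|X'\|^2$. The coefficient of $\|X'\|^2$ on the right is $\Lambda^{-2}/4$. Hence $\|X'\|\le2\Lambda\|X_S\|/\delta$. ∎

One consequence is a no-gaps bound that holds down to the connectivity threshold.

**Corollary 1.** *Assume (3) and fix $\rho>0$. W.h.p., every eigenvector $x$ of $\Gamma/\sqrt d$ whose eigenvalue has modulus at most $\rho$ satisfies $\|x_S\|\ge c\,n^{-C/\log d}\|x\|$ for every $S$.*

*Proof.* Let $\mu$ be the point mass at the eigenvalue and let $R=0$. Take $j=\lceil2\log n/\log d\rceil$, so that $k_j<1$. ∎

### B. Performance bound for the optimal cost matrix

**Theorem 1.** *Assume (3). There is $C=C(a,b,\alpha,\varepsilon)$ such that w.h.p., for every $S$, the pair $(A,B_S)$ is stabilizable and*

$$\lambda_1(P_S)\le C\,d\,n^{C/\log d},\qquad\lambda_{i+1}(P_S)\le C\Big(\frac ni\Big)^{C/\log d}\quad(1\le i<n).\tag{10}$$

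*Proof. Step 1: removing the large mode.* Let $\Pi=I-\mathbf 1_S\mathbf 1^\top/s$. This is a projection onto $\mathbf 1^\perp$ with $\|\Pi\|\le2/\sqrt\alpha$. The range of $\Pi-I$ lies in that of $B_S$.

Consider the auxiliary system

$$\xi_{t+1}=\tilde A\xi_t+B_Sv_t,\qquad\tilde A=aI+bH\Pi,$$

which has $\|\tilde A\|\le C$. The sequence $x_t=\Pi\xi_t$ lies in $\mathbf 1^\perp$ and satisfies

$$x_{t+1}-Ax_t=b(\Pi-I)Hx_t+\Pi B_Sv_t.\tag{11}$$

The right side lies in the range of $B_S$. Thus every auxiliary trajectory from $x_0\in\mathbf 1^\perp$ gives a true trajectory from $x_0$, at most $C$ times as costly.

*Step 2: turning a trajectory into an array.* Put $M=(H\Pi)^\top$ and $\rho=4\kappa/\sqrt\alpha$, so that $\|M\|\le\rho/2$. Let $\omega$ come from Proposition 1 applied to $\Gamma^\top$. Fix an integer $N\ge\rho^2/\omega^2$.

Let $\mu$ be the rotation-invariant probability measure under which $|z|^2/\rho^2$ has density $N(1-t)^{N-1}$ on $[0,1]$. Its moments are

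$$m_k:=\int|z|^{2k}d\mu=\rho^{2k}\binom{N+k}k^{-1},\qquad r_k:=\frac{m_{k+1}}{m_k}=\rho^2\frac{k+1}{N+k+1}.$$

With $r_{-1}=0$, we have $0\le r_k-r_{k-1}\le\rho^2/(N+1)\le\omega^2$. For $y\in\mathbf R^n$ define

$$X_w(z)=\sum_{k\ge0}(M^ky)_w\frac{\bar z^k}{m_k},\qquad\text{so that}\qquad\|X_w\|^2=\sum_{k\ge0}\frac{(M^ky)_w^2}{m_k}\ge y_w^2.$$

The series converges in $L^2(\mu)$ because $\|M\|\le\rho/2$. Shifting the index gives

$$zX_w-(MX)_w=\sum_{k\ge0}\frac{(M^ky)_w}{m_k}\big(z\bar z^k-r_{k-1}\bar z^{k-1}\big).$$

The functions in parentheses have distinct angular frequencies, so they are orthogonal. Their squared norms are $m_k(r_k-r_{k-1})$. Hence $\|zX_w-(MX)_w\|\le\omega\|X_w\|$ for every $w$.

Since $H^\top-M$ has identical rows, (8) holds for $H^\top$. Proposition 1 gives

$$\Phi_{k_j}(y)^2\le C^{j+1}\sum_{k\ge0}\frac{\|(M^ky)_S\|^2}{m_k}.\tag{12}$$

*Step 3: the Gramian.* Let $W_\tau=\sum_{t<\tau}\tilde A^tD(\tilde A^\top)^t$. In the sum in (12), the terms with $k\ge\tau$ total at most

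$$\sum_{k\ge\tau}\binom{N+k}k4^{-k}\|y\|^2\le2^{N+1-\tau}\|y\|^2.$$

Expanding powers of $M=(\tilde A^\top-aI)/b$ shows that the terms with $k<\tau$ total at most $C^\tau y^\top W_\tau y$. Take $\tau$ to be a large constant multiple of $j+1$. Then

$$\Phi_{k_j}(y)^2\le\tfrac14\|y\|^2+e^{C(j+1)}y^\top W_\tau y.$$

Every $\ell$-dimensional subspace of $\mathbf R^n$ contains a vector in $[-1,1]^n$ with at least $\ell$ coordinates equal to $\pm1$. Indeed, any extreme point of its intersection with the cube is such a vector. If $\ell>2k_j$, this vector has $\Phi_{k_j}(y)^2\ge\|y\|^2/2$. After adjusting $C$, we conclude that

$$W_\tau\text{ has at most }2k_j\text{ eigenvalues below }e^{-C(j+1)}.\tag{13}$$

*Step 4: the cost.* Let $\mathcal L$ be spanned by the remaining eigenvectors of $W_\tau$. If $\tilde A^\tau x_0\in\mathcal L$, the minimum-energy input steers the auxiliary system from $x_0$ to zero in $\tau$ steps. Its input and state costs are at most $e^{C(j+1)}\|x_0\|^2$. By Step 1, the same kind of bound holds for the true system on a subspace of codimension at most $\lfloor2k_j\rfloor+1$.

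Given $i$, take $j=\lceil2\log(n/i)/\log d\rceil$. Then $2k_j<i$, so this codimension is at most $i$.

For $i=1$ the subspace is $\mathbf 1^\perp$. Any state $x_0$ can be moved in one step to $\Pi Ax_0\in\mathbf 1^\perp$, with input and new state of norm at most $C\sqrt d\|x_0\|$. This proves stabilizability and the first bound in (10). The second follows from the Courant–Fischer theorem. ∎

**Discussion.** Passing from estimates at single frequencies to observability is a known method for self-adjoint operators [14]. Here the matrix need not be normal, and the estimate at a single frequency has a constant that can grow with $n$. Step 2 deals with both difficulties by using the reproducing kernel of a weighted Bergman space. The resulting error is small relative to the trajectory *at each node*, so it stays small after the largest nodes are discarded.

### C. Performance bound for the average cost

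**Theorem 2.** *Assume (3). There is a constant $J(\alpha)\in[1,\infty)$, depending only on $\alpha$, $a$, $b$ and the model, such that*

$$\max_S\Big|\frac1n\operatorname{tr}P_S-J(\alpha)\Big|\to0\qquad\text{and}\qquad\frac{\max_S\operatorname{tr}P_S}{\min_S\operatorname{tr}P_S}\to1$$

*in probability.*

*Proof.* Work on the events of Lemma 1 and Theorem 1. All estimates below are uniform in $S$.

Considering $d\le\sqrt n$ and $d>\sqrt n$ separately shows that $d\,n^{C/\log d}=o(n)$. Also $C/\log d\le1/2$. Hence (10) has three consequences:

- $\operatorname{tr}P_S\le Cn$.
- Any $o(n)$ eigenvalues of $P_S$ sum to $o(n)$.
- $P_S=P'+P''$, with $0\preceq P'\preceq CI$ and $P''\succeq0$ of rank at most $n/d+1$.

*Step 1: finite horizon.* Fix $\tau$, and let $x_t=\Psi_tx_0$ be the optimal trajectory for horizon $\tau$. Then $\sum_{t=1}^\tau\|\Psi_t\|_F^2\le\operatorname{tr}P_S$, so some $t$ has $\|\Psi_t\|_F^2\le Cn/\tau$. Switching to the infinite-horizon controller at that time gives

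$$P^{(\tau)}\preceq P_S\preceq P^{(\tau)}+\Psi_t^\top P_S\Psi_t.$$

On the kernel of $P''\Psi_t$, the compression of $P_S-P^{(\tau)}$ has trace at most $Cn/\tau$. The orthogonal complement has dimension $o(n)$ and contributes $o(n)$. Thus

$$0\le\operatorname{tr}P_S-\operatorname{tr}P^{(\tau)}\le Cn/\tau+o(n).\tag{14}$$

*Step 2: bounded dynamics.* Let $\bar P^{(\tau)}$ be given by (2) with $A$ replaced by $aI+b\bar H$. On our event the two dynamics matrices differ by rank one. Inversion preserves the rank of a difference, so each step of (2) increases the rank of $P^{(t)}-\bar P^{(t)}$ by at most two.

The norm of $\bar P^{(\tau)}$ is bounded in terms of $\tau$. Computing the traces on the range of the difference, which has dimension at most $2\tau$, gives

$$\operatorname{tr}P^{(\tau)}-\operatorname{tr}\bar P^{(\tau)}=o(n).$$

*Step 3: concentration.* Put $f_S=n^{-1}\operatorname{tr}\bar P^{(\tau)}$, which is defined for every graph. Each matrix inverted in its recursion has spectrum in a fixed compact subset of $(0,\infty)$. So $f_S$ satisfies the hypotheses of Lemma 3, with $L$ depending on $\tau$ but not on $n$ or $S$. A union bound gives $\max_S|f_S-\mathbf Ef_S|\to0$ in probability. By symmetry, $\mathbf Ef_S$ does not depend on $S$.

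By the Weierstrass theorem, $\bar P^{(\tau)}$ can be approximated in operator norm, uniformly in $n$, by polynomials in $\bar H$, $\bar H^\top$ and $D$. Lemma 2 then shows that $\mathbf Ef_S$ converges to a limit $J_\tau$.

For each fixed $\tau$ we now have, w.h.p. and for every $S$,

$$J_\tau-o(1)\le n^{-1}\operatorname{tr}P_S\le J_\tau+C/\tau+o(1).$$

The sequence $J_\tau\ge1$ is therefore Cauchy. Its limit $J(\alpha)$ has the stated properties. ∎

**Discussion.** For stable normal networks, the ratio in Theorem 2 was bounded in [1] by $1/(1-\|A\|^2)$. On the random networks (3) it tends to one with no stability assumption, which proves a version of the equivalence suggested there.

Concentration alone would not give this result, because a single uncontrollable unstable direction makes the cost infinite. Theorem 1 rules out such directions and bounds the total cost of the nearly uncontrollable ones.

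By duality, Theorem 2 also holds for the steady-state Kalman prediction error with node sensors and identity noise covariances.

## IV. Sharpness of the bounds

### A. Dependence on the number of actuators

Let $\nu$ be the semicircle law on $[-2,2]$ in the undirected model, and the uniform law on the unit disc in the directed model. Put

$$h=\int\max\{0,\log|a+bz|\}\,d\nu(z).$$

Then $h>0$ exactly when $|a|+2|b|>1$ in the undirected model, or $|a|+|b|>1$ in the directed model.

**Theorem 3.** *There is $C=C(a,b)$ such that, for all $\alpha\in(0,1)$,*

$$\alpha\big(e^{2h/\alpha}-1\big)\le J(\alpha)\le e^{C/\alpha}.$$

*Proof.* By Lemma 2, the numbers $J_\tau$ may be computed with $A_G=aI+bG$. We use the classical limits for the norm, eigenvalue distribution and extreme singular values of Gaussian matrices [20]. In particular, $\|G\|\le3$ w.h.p. Constants in this proof depend only on $a$ and $b$.

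*Upper bound.* We use a block version of Trotter's reduction [21]. Let $L=\lceil1/\alpha\rceil$, $\alpha'=1/(L+\frac12)$ and $s'=\lceil\alpha'n\rceil\le s$. Let $\mathcal V_1$ be spanned by $s'$ of the actuated nodes.

For $j\le L$, let $\mathcal V_{j+1}$ be the range of the block of $G$ that maps $\mathcal V_j$ into $(\mathcal V_1+\dots+\mathcal V_j)^\perp$. By orthogonal invariance, conditionally on the earlier steps, this block is an $(n-js')\times s'$ matrix of independent $\mathcal N(0,1/n)$ entries. Almost surely, the spaces $\mathcal V_1,\dots,\mathcal V_{L+1}$ decompose $\mathbf R^n$.

The smallest nonzero singular value $\sigma_j$ of the block converges to $|\sqrt{1-j\alpha'}-\sqrt{\alpha'}|$. Hence w.h.p. $\sigma_j\ge c\sqrt{(L+1-j)/L}$, and $\prod_j\sigma_j\ge C^{-L}$.

Write $y_{\le j}$ for the projection of $y$ onto $\mathcal V_1+\dots+\mathcal V_j$. The $\mathcal V_j$ component of $A_G^\top y$ depends only on $y_{\le j+1}$. Solving for the $\mathcal V_{j+1}$ component of $y$ gives

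$$\|y_{\le j+1}\|\le\frac C{\sigma_j}\max\big\{\|y_{\le j}\|,\ \|(A_G^\top y)_{\le j}\|\big\}.$$

Iterating shows that the $(L+1)$-step Gramian is at least $C^{-L}I$. Steering to zero in $L+1$ steps then bounds the cost matrix $P$ of $(A_G,B_S)$ by $C^LI$. So $J_\tau\le C^L$ for every $\tau$.

*Lower bound.* This is the standard determinant form of Bode's limitation. We may assume $h>0$. Take a real $V$ of full column rank with $V^\top A_G=A_uV^\top$, where $A_u$ carries the eigenvalues outside the unit circle.

Equation (1) implies $A_GP^{-1}A_G^\top\preceq P^{-1}+D$. With $Y=V^\top P^{-1}V$, this gives $A_uYA_u^\top\preceq Y+V^\top DV$. Since $VY^{-1}V^\top\preceq P$,

$$(\det A_u)^2\le\det(I+B_S^\top PB_S)\le\big(1+s^{-1}\operatorname{tr}P\big)^s.$$

The semicircle and circular laws give $n^{-1}\log|\det A_u|\to h$. Because $P$ is bounded, the argument for (14) applies to it, with a constant depending on $\alpha$. Letting $n\to\infty$ and then $\tau\to\infty$ proves the claim. ∎

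For $h>0$, the worst placement thus has the exponential order of growth in $n/|S|$ that [1] found to be unavoidable for the best placement.

### B. Dependence on connectivity

**Proposition 2.** *Suppose that $|a|\ge1$, and replace the degree assumption in (3) by $0<d\le(1-\varepsilon)\log n$. Then w.h.p. some $S$ does not stabilize the network.*

*Proof.* In this range $\Gamma$ has a zero row $v$ w.h.p., by the usual second moment argument for isolated nodes. If $v\notin S$, that coordinate is multiplied by $a$ at every step, whatever the input. ∎

### C. Dependence on the performance metric

**Theorem 4.** *Assume (3). W.h.p.,*

$$c\,d\le\min_S\lambda_1(P_S)\le C\,d.$$

*In the undirected model with $|a|+2|b|>1$, w.h.p.,*

$$\max_S\lambda_1(P_S)\ge c\,n^{c/\log d}.$$

*Proof.* Equation (1) gives $P_S\succeq A^\top A/2$, and $\|A\|\ge c\sqrt d$. This proves the first inequality.

For the second, fix $S_0$ of size $\lceil\alpha n/2\rceil$, and form $\Pi$ and $\tilde A$ from $S_0$. Apply (13) with $\alpha/2$ and $j=0$. For a constant $\tau$, the eigenvalues of $W_\tau$ are at least $c$ outside an invariant subspace $\mathcal E$ of dimension $\ell=o(n)$.

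By [22], for any $\ell$-dimensional subspace and any $\ell<m\le n$, some set $S_1$ of at most $m$ coordinates satisfies

$$\|y_{S_1}\|\ge\frac{1-\sqrt{\ell/m}}{1+\sqrt{n/m}}\,\|y\|$$

on that subspace. Apply this to $\mathcal E$ with $m=\lfloor\alpha n/4\rfloor$.

Write a general vector as $y=y'+y''$, with $y'\in\mathcal E$ and $y''\perp\mathcal E$. Then $c\|y''\|^2\le y^\top W_\tau y$ and $c\|y'\|\le\|y_{S_1}\|+\|y''\|$. So for $S\supset S_0\cup S_1$, the Gramian of $(\tilde A,B_S)$ is at least $cI$. Equation (11) remains valid, and Step 4 of the proof of Theorem 1 gives $\lambda_1(P_S)\le Cd$.

For the last inequality, the semicircle law follows from Lemmas 2 and 3 and interlacing. It shows that at least $cn$ eigenvalues of $A$ have modulus at least some fixed $r>1$. Let $t$ be the largest integer with $(4d+1)^{2t}\le n-s$. Since $\|A^t\|_F^2\ge cnr^{2t}$, some node $v$ has $\|A^te_v\|^2\ge cr^{2t}$.

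Choose $S$ outside the ball of radius $2t$ around $v$, and start from $x_0=e_v$. No input can affect the support of $A^te_v$ by time $t$. The cost is therefore at least $cr^{2t}\ge c\,n^{c/\log d}$. ∎

By Theorems 1 and 4, the worst-to-best ratio for $\lambda_1(P_S)$ is bounded when $d$ is at least a fixed positive power of $n$. In the undirected model with $|a|+2|b|>1$, it diverges when $\log d=o(\sqrt{\log n})$, although the ratio for $\operatorname{tr}P_S$ tends to one. On these networks the two metrics of [1] give opposite answers about whether placement matters.

## V. Conclusions

On Erdős–Rényi networks satisfying (3), all placements of a fixed fraction of actuators have asymptotically the same average cost, however many modes are unstable. The number of actuators determines this cost. Their location can still strongly affect the cost of a few exceptional initial states.

Several questions remain open. The constant in Theorem 1 grows very rapidly as $\alpha\to0$, so the proof gives no useful range of vanishing actuator fractions. For $|a|<1$, the degree threshold may lie below $\log n$. It would also be interesting to treat networks with communities or heterogeneous degrees, where the cost should depend on how the actuators are divided among types of nodes.

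## References

[1] T. Summers and J. Ruths, "Performance bounds for optimal feedback control in networks," arXiv:1707.04528, 2017.

[2] Y.-Y. Liu, J.-J. Slotine, and A.-L. Barabási, "Controllability of complex networks," *Nature*, vol. 473, 2011.

[3] F. Pasqualetti, S. Zampieri, and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

[4] G. Yan, G. Tsekenis, B. Barzel, J.-J. Slotine, Y.-Y. Liu, and A.-L. Barabási, "Spectrum of controlling and observing complex networks," *Nature Physics*, vol. 11, 2015.

[5] T. Summers, "Actuator placement in networks using optimal control performance metrics," *IEEE Conf. Decision and Control*, 2016.

[6] H. Zhang, R. Ayoub, and S. Sundaram, "Sensor selection for Kalman filtering of linear dynamical systems: Complexity, limitations and greedy algorithms," *Automatica*, vol. 78, 2017.

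[7] L. Ye, N. Woodford, S. Roy, and S. Sundaram, "On the complexity and approximability of optimal sensor selection and attack for Kalman filtering," arXiv:2003.11951, 2020.

[8] S. Dutta, B. Gharesifard, and S. L. Smith, "Submodular optimization with applications to decision and control," arXiv:2606.10192, 2026.

[9] S. O'Rourke and B. Touri, "Controllability of random systems: Universality and minimal controllability," arXiv:1506.03125, 2015.

[10] V. M. Preciado and M. A. Rahimian, "Controllability Gramian spectra of random networks," arXiv:1609.04727, 2016.

[11] M. Rudelson and R. Vershynin, "No-gaps delocalization for general random matrices," *Geom. Funct. Anal.*, vol. 26, 2016.

[12] A. Basak and M. Rudelson, "Invertibility of sparse non-Hermitian matrices," *Adv. Math.*, vol. 310, 2017.

[13] N. Monshizadeh, S. Zhang, and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Autom. Control*, vol. 59, 2014.

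[14] N. Burq and M. Zworski, "Geometric control in the presence of a black box," *J. Amer. Math. Soc.*, vol. 17, 2004.

[15] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.*, vol. 43, 2015.

[16] J. A. Mingo and R. Speicher, *Free Probability and Random Matrices*. Springer, 2017.

[17] D. Shlyakhtenko and P. Skoufranis, "Freely independent random variables with non-atomic distributions," *Trans. Amer. Math. Soc.*, vol. 367, 2015.

[18] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[19] C. G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," *Z. Wahrsch. Verw. Gebiete*, vol. 5, 1966.

[20] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[21] H. F. Trotter, "Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegő," *Adv. Math.*, vol. 54, 1984.

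[22] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.
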